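\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\CE}{\mathcal E}
\newcommand{\CV}{\mathcal V}
\newcommand{\CF}{\mathcal F}
\newcommand{\dt}{\Delta t}
\newcommand{\tX}{\widetilde X}
\newcommand{\tm}{\widetilde m}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\title{Sharp Mean Square Rates for the\\ Consensus-Based Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bonandin, Riedl and Veneruso showed that the time-discrete consensus-based optimization (CBO) algorithm converges to the global minimizer in mean square. Their constants depend on the time horizon and on the weight parameter, both of which grow with the required accuracy. We remove this dependence and identify the optimal exponents. Let $\nu\in(0,1)$ be the inverse continuity exponent of a locally Lipschitz objective on $\R^d$, and let $\chi=\nu/(1-\nu)$. For isotropic noise and $d\ge2$, the error is at most an exponentially decaying term plus a constant times $\dt^{2\chi/(2+\delta)}+N^{-2\chi/(d-2+\delta)}$, for every $\delta>0$. Here $\dt$ is the step size and $N$ the number of particles. At a fixed step size the rate is $N^{-2\chi/d}$ up to logarithms, for isotropic and anisotropic noise. Small steps thus save two dimensions in the number of particles. These bounds hold for infinite weight parameter, and for all large finite ones if objective values are almost surely not tied. For the consensus point, the fixed-step rate holds with an explicit finite weight parameter and without any condition on ties. Lower bounds show that no more than two dimensions can be saved, and that in both regimes the number of evaluations has the smallest exponent possible for any derivative-free method.
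\end{abstract}

{\noindent\small\textbf{Keywords:} global optimization, consensus-based optimization, strong convergence, minimax rates, hitting probabilities, Euler--Maruyama}

\smallskip
{\noindent\small\textbf{AMS subject classifications:} 65K10, 90C26, 90C56, 60H10, 60J45, 65C30}

\section{Introduction}

We consider the task of locating
\[
x^*=\operatorname*{arg\,min}_{x\in\R^d}\CE(x)
\]
from values of $\CE$ alone, where $\CE$ need be neither convex nor smooth. Swarm heuristics are widely used for this task, but the work they need to reach a given accuracy is rarely known. Consensus-based optimization (CBO), proposed in \cite{PTTM}, is among the few that have a convergence theory. Most of that theory treats infinitely many particles in continuous time \cite{CCTT,FKR} and returns to the algorithm through quantitative mean-field estimates \cite{GHV,BRV}. This proves convergence, but does not tell how fast the error decreases with the computational effort.

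The algorithm moves $N\ge2$ particles, which start independently with law $\rho_0$. Given a step size $\dt$, parameters $\lambda,\sigma>0$, and independent Brownian motions $W^i$ that are independent of the initial positions, it sets
\begin{equation}\label{eq:cbo}
X^i_{k+1}=X^i_k-\lambda\dt\,(X^i_k-m_k)+\sigma D(X^i_k-m_k)\big(W^i_{(k+1)\dt}-W^i_{k\dt}\big).
\end{equation}
The consensus point with weight parameter $\alpha\in(0,\infty)$ is
\[
m_k=\frac{\sum_{i}e^{-\alpha\CE(X^i_k)}X^i_k}{\sum_{i}e^{-\alpha\CE(X^i_k)}}.
\]
As in \cite{BHW}, we also allow $\alpha=\infty$. Then $m_k$ is the position of the particle with the lowest value, with ties resolved by the smallest index. The noise is isotropic if $D(z)=|z|I_d$ \cite{PTTM} and anisotropic if $D(z)=\operatorname{diag}(z)$ \cite{CJLZ}. We put $\kappa=d$ in the first case and $\kappa=1$ in the second.

\subsection{Contributions and main result}

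Let $\mu=2\lambda-\kappa\sigma^2>0$, $\vartheta\in(0,1)$ and $\CV(\rho_0)=\frac12\int|x-x^*|^2\,d\rho_0$. Suppose that $\CE$ satisfies Assumptions \ref{ass:wp} and \ref{ass:icp} below, that $\rho_0$ has a finite moment of order $q\ge4$, and that $x^*\in\operatorname{supp}\rho_0$. Bonandin, Riedl and Veneruso \cite[Theorem 1.1]{BRV} proved that for all large finite $\alpha$,
\begin{equation}\label{eq:old}
\E|X^i_K-x^*|^2\le C_{\rm NA}\dt+C_{\rm MFA}N^{-\min\{1,\frac{q-2}4\}}+4\CV(\rho_0)e^{-(1-\vartheta)\mu K\dt}.
\end{equation}
Both constants depend on $\alpha$ and $K\dt$, which have to grow as the last term is made small. We prove bounds of the same form in which the constants depend on neither.

We keep these hypotheses throughout, with $q=4$, and add
\begin{equation}\label{eq:standing}
0<\dt\le\min\{1,\vartheta\mu/\lambda^2\},\qquad \rho_0\big(\{x:\det D(x-x^*)\ne0\}\big)>0.
\end{equation}
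The second condition holds whenever $\rho_0$ has a density. For isotropic noise it only excludes $\rho_0=\delta_{x^*}$. The exponent $\nu$ of Assumption \ref{ass:icp} may be taken in $(0,1)$ by Remark \ref{rem:ass}, and we set
\[
\chi=\frac{\nu}{1-\nu}.
\]
If $\CE$ grows quadratically, we call every iteration count $K$ \emph{admissible}. If $\CE$ is bounded, $K$ is admissible when $K\dt\le\sqrt N$. The problem is \emph{tie-free} if $\rho_0$ has a density and all level sets of $\CE$ have Lebesgue measure zero. The latter holds, for example, if $\nabla\CE\neq0$ almost everywhere.

\begin{theorem}\label{thm:main}
Let the noise be isotropic and $d\ge2$. For every $\delta>0$ there is a constant $C$, independent of $N$, $\dt$, $K$ and $\alpha$, such that for $\alpha=\infty$, every admissible $K$ and every $i$,
\begin{equation}\label{eq:main}
\E|X^i_K-x^*|^2\le C\,\dt^{\frac{2\chi}{2+\delta}}+C\,N^{-\frac{2\chi}{d-2+\delta}}+4\CV(\rho_0)e^{-(1-\vartheta)\mu K\dt}.
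\end{equation}
If the problem is tie-free, \eqref{eq:main} also holds for all $\alpha\ge\alpha_0$, with a finite $\alpha_0$ that may depend on $N$, $\dt$ and $K$.
\end{theorem}

The step size need not tend to zero if more particles are used. Let $\xi\sim\mathcal N(0,I_d)$, let $\be_1$ be the first coordinate vector, and define
\[
\gamma=-\E\log\big|(1-\lambda\dt)\be_1+\sigma\sqrt{\dt}\,D(\be_1)\xi\big|.
\]
This number is positive, see \eqref{eq:theta}.

\begin{theorem}\label{thm:fixed}
Let the noise be isotropic or anisotropic, let $d\ge1$, and fix $\dt$. There is a constant $C$, independent of $N$, $K$ and $\alpha$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $K\ge1$ and
\begin{equation}\label{eq:thresholds}
N\ge C\big(K^{4+1/\nu}e^{\gamma K/\chi}\big)^d,\qquad CK^{2+1/\nu}e^{\gamma K/\nu}\le\alpha\le\infty,
\end{equation}
then
\[
\E|X^i_K-x^*|^2\le4\CV(\rho_0)e^{-(1-\vartheta)\mu K\dt}\qquad\text{and}\qquad\E|m_K-x^*|^2\le e^{-2\gamma K}.
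\]
\item For $\alpha=\infty$, every $N\ge2$ and every admissible $K$,
\[
\E|X^i_K-x^*|^2\le C(\log N)^{10\chi}N^{-\frac{2\chi}d}+4\CV(\rho_0)e^{-(1-\vartheta)\mu K\dt}.
\]
If the problem is tie-free, this also holds for all $\alpha\ge\alpha_0(N,\dt,K)$.
\end{enumerate}
\end{theorem}

Solving these bounds for the parameters gives the following choices.

\begin{corollary}\label{cor}
Let $\varepsilon>0$ be small. Take $\alpha=\infty$, or $\alpha$ large in the tie-free case, and take $K\dt\asymp\log(1/\varepsilon)$. With suitable implied constants, each of the following choices gives $\E|X^i_K-x^*|^2\le\varepsilon$:
\begin{enumerate}[label=(\roman*)]
\item $N\asymp\varepsilon^{-(d-2+\delta)/(2\chi)}$ and $\dt\asymp\varepsilon^{(2+\delta)/(2\chi)}$, for isotropic noise and $d\ge2$;
\item $N\asymp\varepsilon^{-d/(2\chi)}\log^{5d}(1/\varepsilon)$ and $\dt$ fixed, for either noise.
\end{enumerate}
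Without any condition on ties, $\E|m_K-x^*|^2\le\varepsilon$ is reached at fixed $\dt$ with $K=\lceil\log(1/\varepsilon)/(2\gamma)\rceil$. For this it suffices that $N$ and $\alpha$ are of order $\varepsilon^{-d/(2\chi)}$ and $\varepsilon^{-1/(2\nu)}$, respectively, up to logarithms.
\end{corollary}

Each choice uses $\varepsilon^{-d/(2\chi)}$ evaluations, up to logarithms or an arbitrarily small power. Neither this exponent nor the particle exponent in (i) can be lowered.

\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1)$. There is a family $\mathfrak C$ of quadratically growing objectives with null level sets and $|x^*|\le1$, all satisfying Assumptions \ref{ass:wp} and \ref{ass:icp} with the same constants, for which the following holds.
\begin{enumerate}[label=(\roman*)]
\item The output $\hat x$ of any randomized algorithm with $n\ge1$ adaptive evaluations satisfies
\[
\sup_{\CE\in\mathfrak C}\E|\hat x-x^*|^2\ge\tfrac1{128}(4n)^{-2\chi/d}.
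\]
\item Let the noise be isotropic, $d\ge3$ and $0<\beta<d-2$. There is $c>0$ such that for all $\rho_0$, $N$, $\dt$, $K$ and $\alpha\in(0,\infty]$, both $\hat x=X^i_K$ and $\hat x=m_K$ satisfy
\[
\sup_{\CE\in\mathfrak C}\E|\hat x-x^*|^2\ge c\,\big(N(1+K\dt)\big)^{-2\chi/\beta}.
\]
\end{enumerate}
\end{theorem}

For Gaussian $\rho_0$, the constants $C$ in Theorems \ref{thm:main} and \ref{thm:fixed} are uniform over $\mathfrak C$ (Appendix \ref{app:const}), so the upper and lower bounds concern the same class. Suppose that isotropic CBO in dimension $d\ge3$ obeys a bound $C(\dt^a+N^{-b}+e^{-cK\dt})$ on $\mathfrak C$. Inserting $\dt=N^{-b/a}$ and $K=\lceil b\log N/(c\dt)\rceil$ and comparing with Theorem \ref{thm:lower} gives
\begin{equation}\label{eq:region}
\frac1a+\frac1b\ge\frac d{2\chi}\qquad\text{and}\qquad b\le\frac{2\chi}{d-2}.
\end{equation}
As $\delta\to0$, the exponents in \eqref{eq:main} reach equality in both conditions. For $\nu=1/2$, they tend to $a=1$ and $b=2/(d-2)$.

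We are not aware of earlier matching upper and lower rates for CBO on this class of objectives. The closest results are the following.
\begin{itemize}
\item The estimate \eqref{eq:old} strengthens the convergence in probability of \cite{FKR}. By \eqref{eq:region}, its exponents $a=b=1$ cannot hold with constants independent of the accuracy when $d>4\chi$. Theorem \ref{thm:fixed}(i) shows that, at fixed $\dt$, its first two terms can be deleted once $N$ passes an explicit threshold that does not involve $\alpha$. The later works \cite{BRV2,FR} reduce the dependence on $d$ for separable objectives. The constants in \cite{BRV2} still depend exponentially on $\alpha$ and on the time horizon.
\item Mean-field estimates that are uniform in time are proved in \cite{GHKV} for noise that is small in terms of $\alpha$, in \cite{BEZ} for the weak error on a bounded domain, and in \cite{HK} for a rescaled dynamics. Long-time convergence to a neighborhood of $x^*$ is shown in \cite{BDP,FHKM} for variants of CBO. The particle error in \cite{BDP} has constants that depend on $\alpha$.
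\item Byeon, Ha and Won \cite{BHW} study $\alpha=\infty$. We use their observation that $\CE(m_k)$ is then nonincreasing. They show that accuracy $\varepsilon$ is reached with probability at least $1-(1-P_\varepsilon)^N$ for some $P_\varepsilon>0$. For a positive initial density, monotonicity and the initial sample alone give a squared error of order $N^{-2\nu/d}$. The larger exponents above come from the dynamics.
\item Rates governed by the gap between upper and lower growth at the optimum are familiar from Lipschitz optimization \cite{Munos,MV}. Theorem \ref{thm:lower}(i) is the standard hidden-bump argument of that field, and we claim no novelty for it. The exponent $d-2$ comes from the classical hitting probability of a small ball by Brownian motion \cite{MP}.
\end{itemize}

\subsection{Organization}
Section \ref{sec:disc} states the assumptions and derives the upper bounds from two localization theorems for the consensus point. These are proved in Sections \ref{sec:small} and \ref{sec:fixed}. Section \ref{sec:lower} proves the lower bounds. The appendices contain auxiliary lemmas and a list of constants.

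\subsection{Notation}
We write $B_r(x)$ for the closed Euclidean ball, $B_r=B_r(0)$, and $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a random variable $Y$. The filtration $(\CF_t)$ is generated by the initial positions and the Brownian motions. In the proofs, $h=\dt$ and $p=1/\nu$, so that $p-1=1/\chi$. We also set $\xi^i_k=h^{-1/2}(W^i_{(k+1)h}-W^i_{kh})$. The positive constants $c$ and $C$ may change from line to line and never depend on $N$, $K$ or $\alpha$. They depend on $h$ only in the proofs of Theorems \ref{thm:fixed} and \ref{thm:locfixed}.

\section{Discussion of the main result}\label{sec:disc}

\subsection{Assumptions}
The class of objectives is that of \cite{BRV}.

\begin{assumption}\label{ass:wp}
The function $\CE$ attains its infimum $\underline\CE$ at a unique point $x^*$. For some $L_\CE,c_u>0$ and all $x,y$,
\[
|\CE(x)-\CE(y)|\le L_\CE(1+|x|+|y|)|x-y|,\qquad\CE(x)-\underline\CE\le c_u(1+|x|^2).
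\]
Moreover, either $\CE$ is bounded, or it grows quadratically: for some $c_l>0$ and $\tilde c_l\ge0$, we have $\CE(x)-\underline\CE\ge c_l|x|^2$ whenever $|x|\ge\tilde c_l$.
\end{assumption}

\begin{assumption}\label{ass:icp}
Let $\|\cdot\|$ be the Euclidean norm for isotropic noise and the maximum norm for anisotropic noise. There are $\eta,\nu,R_0,\CE_\infty>0$ such that $\eta\|x-x^*\|\le(\CE(x)-\underline\CE)^\nu$ if $\|x-x^*\|\le R_0$, and $\CE(x)-\underline\CE>\CE_\infty$ otherwise.
\end{assumption}

\begin{remark}\label{rem:ass}
In either norm, Assumption \ref{ass:icp} is equivalent to
\begin{equation}\label{eq:icp}
\CE(x)-\underline\CE\ge c_0\min\{|x-x^*|,1\}^{1/\nu}\qquad\text{for all }x
\end{equation}
with some $c_0>0$. This stays true when $\nu$ is decreased, so requiring $\nu<1$ loses no generality.
\end{remark}

Except in Section \ref{sec:lower}, we translate so that $x^*=0$ and $\underline\CE=0$. Then $\CE(x)\le L|x|$ on $B_1$ for some $L\ge c_0$. We define
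\[
\ell(r)=c_1r^p\quad\text{for }0<r\le1,\qquad c_1=\frac{c_0}{2L}.
\]
Every point of $B_{\ell(r)}$ has a lower value than every point outside $B_r$.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:fixed}}

We use no mean-field limit. The idea is that a swarm of radius $r$ around $x^*$ keeps contracting towards $x^*$ as long as some particle finds the ball $B_{\ell(r)}$, whose relative radius is of order $w=r^{1/\chi}$. One Gaussian step finds it with probability about $w^d$. A Brownian path finds it with probability about $w^{d-2}$, and the scheme resolves such a path when $h\ll w^2$. The next two theorems make this precise.

\begin{theorem}\label{thm:locsmall}
Let the noise be isotropic, $d\ge2$, $\alpha=\infty$ and $\delta,\epsilon>0$. Put
\[
w=\max\big\{h^{1/(2+\delta)},N^{-1/(d-2+\delta)}\big\},\qquad r=w^\chi.
\]
There is $w_0>0$, independent of $N$ and $h$, such that for $w\le w_0$ the event
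\[
G=\Big\{\sum_{k\ge0}h\,e^{(\mu+3\sigma^2/2)kh}\,|m_k|^2\one_{\{|m_k|>r\}}\le\epsilon^2\Big\}
\]
satisfies $\Pb(G^c)\le r^4$.
\end{theorem}

\begin{theorem}\label{thm:locfixed}
Fix $h$ and $\epsilon>0$, and consider either noise. If $K\ge1$ and \eqref{eq:thresholds} holds with a large enough constant $C$, then there is an event $G$ with $\Pb(G^c)\le N^{-2}e^{-K^2/\epsilon}$ on which
\[
|m_k|\le\epsilon e^{-\gamma k}\qquad\text{for }0\le k\le K.
\]
If $\alpha=\infty$, then on $G$ we also have $|m_k|\le\epsilon e^{-\gamma K}/K$ for all $k\ge K$.
\end{theorem}

Let $\theta=(1-\lambda h)^2+\kappa\sigma^2h=1-\mu h+\lambda^2h^2$. This is the second moment of the norm in the definition of $\gamma$. The strict Jensen inequality and \eqref{eq:standing} give
\begin{equation}\label{eq:theta}
e^{-2\gamma}<\theta\le1-(1-\vartheta)\mu h\le e^{-(1-\vartheta)\mu h}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
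Let $\alpha=\infty$. Take $\epsilon_0$ from Lemma \ref{lem:energy} with $\omega=\sigma^2/2$, and apply Theorem \ref{thm:locsmall} with $\epsilon=\epsilon_0$. After decreasing $w_0$, the condition $w\le w_0$ implies $\theta\ge1-\mu h\ge e^{-(\mu+\sigma^2)h}$.

Suppose that $w\le w_0$, and put $a_k=\|m_k\one_{\{|m_k|>r\}}\one_G\|_2$. Then $\sum_kh\theta^{-k}e^{\omega kh}a_k^2\le\epsilon_0^2$. For $k\le K$, Lemma \ref{lem:mom}(ii) gives
\[
\|m_k\|_2\le a_k+r+\|m_k\|_4\,\Pb(G^c)^{1/4}\le a_k+Cr.
\]
Lemma \ref{lem:energy} now yields $\E|X^i_K|^2\le4\CV(\rho_0)\theta^K+Cw^{2\chi}$, which implies \eqref{eq:main}. If $w>w_0$, the same inequality follows with $a_k=0$, since $\|m_k\|_2\le C\le Cw_0^{-\chi}w^\chi$.

In the tie-free case, Lemma \ref{lem:limit} extends the bound to all large finite $\alpha$, with $2C$ in place of $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{eq:theta}, we can fix $\omega>0$ with $e^{\omega h-2\gamma}<\theta$. For small $\epsilon$, the numbers $a_k=2\epsilon e^{-\gamma k}$ then satisfy the summability condition of Lemma \ref{lem:energy}.

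(i) Take $G$ from Theorem \ref{thm:locfixed}. For $k\le K$, the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}(i) give
\[
\E\big[|m_k|^2\one_{G^c}\big]\le CN^{-1/2}(C\log N)^Ke^{-K^2/(2\epsilon)}\le(CK)^Ke^{-K^2/(2\epsilon)},
\]
where we used $N^{-1/2}(\log N)^K\le K^K$. The constant here does not depend on $\epsilon$. For small $\epsilon\le1/2$, the right-hand side is therefore at most $\epsilon^2e^{-2\gamma K}$ for every $K\geq1$. Hence $\|m_k\|_2\le a_k$ for $k\le K$. This proves the bound on $m_K$, and Lemma \ref{lem:energy} with $r=0$ proves the bound on $X^i_K$.

(ii) Let $\alpha=\infty$ and $r=(\log N)^{5\chi}N^{-\chi/d}$. Bounded values of $N$ are covered by Lemmas \ref{lem:mom}(ii) and \ref{lem:energy} with $a_k=0$. For large $N$, let $K_*$ be the largest integer satisfying the first condition in \eqref{eq:thresholds}. Then $K_*\asymp\log N$. Since $(4+p)\chi=1+5\chi$, maximality gives $e^{-\gamma K_*}/K_*\le Cr$.

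Apply Theorem \ref{thm:locfixed} with $K_*$. We have $\Pb(G^c)^{1/4}\le e^{-K_*^2/4}\le Cr$, so Lemma \ref{lem:mom}(ii) gives $\|m_k\|_2\le a_k+Cr$ for every admissible $k$. Lemmas \ref{lem:energy} and \ref{lem:limit} finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:locsmall}}\label{sec:small}

In this section the noise is isotropic and $d\ge2$. As in \cite{BRV}, we interpolate the scheme. For $t\in[kh,(k+1)h)$, put $\tm_t=m_k$ and $Z^i_t=X^i_k-m_k$, and define
\begin{equation}\label{eq:interp}
d\tX^i_t=-\lambda Z^i_t\,dt+\sigma|Z^i_t|\,dW^i_t,\qquad\tX^i_0=X^i_0.
\end{equation}
Then $\tX^i_{kh}=X^i_k$. We call particle $i$ \emph{$\epsilon$-regular} on a time interval if
\[
|\tX^i_t-X^i_{\lfloor t/h\rfloor}|\le\epsilon|\tX^i_t|
\]
throughout that interval. Fix a unit vector $\be$, and set $g=\lambda-(d-2)\sigma^2/2$, so that $2g=\mu+2\sigma^2$.

The main difficulty is that $\tm$ depends on the noise and can stop a particle by sitting on it. No hitting estimate for a single particle holds for every adapted $\tm$. We therefore follow two groups of particles on opposite sides of the minimizer, which cannot be stopped at the same time. Lemma \ref{lem:transport} carries the groups to smaller scales while $\tm$ stays small. Lemma \ref{lem:search} shows that $\tm$ stays small on average until one of the particles finds a tiny ball around the minimizer.

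\begin{lemma}\label{lem:transport}
There is $c_2\in(0,1)$ such that for every $T_0\ge1$ there are $\epsilon_1,c>0$ with the following property. Let $t_0\ge0$, $s>0$ and $s'=se^{-gT_0}$. Let $I$ be an $\CF_{t_0}$-measurable set of indices with $\tX^i_{t_0}\in B_{s/2}(s\be)$. Outside an event of conditional probability at most $2e^{-c|I|}$ given $\CF_{t_0}$, the following implication holds.

If the particles in $I$ are $\epsilon_1$-regular on $[t_0,t_0+T_0]$ and $\int_{t_0}^{t_0+T_0}|\tm_t|^2dt\le\epsilon_1^2s^2$, then at time $t_0+T_0$ each of the two balls $B_{s'/2}(\pm s'\be)$ contains at least $c_2T_0^{-1/2}|I|$ of them.
\end{lemma}

\begin{proof}
Rescale and shift time so that $s=1$ and $t_0=0$, and fix one of the two signs. In the coordinates $x=e^y\phi$ with $y\in\R$ and $\phi\in\mathbb S^{d-1}$,
\[
\mathcal L:=-\lambda x\cdot\nabla+\tfrac{\sigma^2}2|x|^2\Delta=\tfrac{\sigma^2}2\big(\partial_y^2+\Delta_{\mathbb S^{d-1}}\big)-g\,\partial_y.
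\]
The kernel of $e^{t\mathcal L}$ is thus the product of a Gaussian kernel in $y$, with shift $-gt$ and variance $\sigma^2t$, and a heat kernel on the sphere. The sphere is connected, so its heat kernel has a positive lower bound that is uniform for $t\ge1$.

Fix a smooth $\varphi$ with $\one_{B_{1/4}(\pm\be)}\le\varphi\le\one_{B_{1/2}(\pm\be)}$, and let $v(t,\cdot)=e^{(T_0-t)\mathcal L}[\varphi(\cdot/s')]$. Since $\log s'=-gT_0$, the form of the kernel gives
\[
v(0,x)\ge3\pi_0\quad\text{on }B_{1/2}(\be),\qquad\pi_0:=c_2T_0^{-1/2},
\]
with $c_2$ independent of $T_0$. From here on, constants may depend on $T_0$.

The operator $\partial_y$ and the infinitesimal rotations commute with the semigroup, and $\varphi$ has compact support in $y$. Hence $v$ and all its derivatives in $(y,\phi)$ are $O(e^{-cy^2})$, uniformly for $t\in[0,T_0]$. It follows that $v$, extended by $v(t,0)=0$, is smooth on $[0,T_0]\times\R^d$, and
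\[
|\nabla v|+|\nabla^2v|\le C(1+|x|)^{-2}.
\]
Since $\partial_tv+\mathcal Lv=0$, It\^o's formula gives $dv(t,\tX^i_t)=R^i_t\,dt+dM^i_t$, where
\[
R^i_t=-\lambda(Z^i_t-\tX^i_t)\cdot\nabla v+\tfrac{\sigma^2}2\big(|Z^i_t|^2-|\tX^i_t|^2\big)\Delta v,\qquad dM^i_t=\sigma|Z^i_t|\nabla v\cdot dW^i_t.
\]
Suppose that the premise of the implication holds, with $\epsilon_1\le1$. Then $|Z^i_t-\tX^i_t|\le\epsilon_1|\tX^i_t|+|\tm_t|$, so
\[
|R^i_t|\le C(\epsilon_1+|\tm_t|+|\tm_t|^2),\qquad d\langle M^i\rangle_t\le C(1+|\tm_t|^2)\,dt.
\]
Thus $\int_0^{T_0}|R^i_t|\,dt\le C\epsilon_1\le\pi_0$ if $\epsilon_1$ is small. The $W^i$ are independent, so $M=\sum_{i\in I}M^i$ satisfies $\langle M\rangle_{T_0}\le C|I|$. The number of particles of $I$ in the target ball is at least
\[
\sum_{i\in I}v(T_0,\tX^i_{T_0})\ge2\pi_0|I|+M_{T_0}.
\]
A continuous local martingale started at zero satisfies $\Pb(M_T\le-a,\ \langle M\rangle_T\le b)\le e^{-a^2/(2b)}$, see \cite[Chapter IV]{RY}. So the event $\{M_{T_0}\le-\pi_0|I|,\ \langle M\rangle_{T_0}\le C|I|\}$ has conditional probability at most $e^{-c|I|}$. We discard this event for each sign.
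\end{proof}

\begin{lemma}\label{lem:search}
Let $T_0\ge1$, $\epsilon'>0$ and $\beta>d-2$. There are $\epsilon_2,c>0$ with the following property. Let $t_0\ge0$, $s>0$ and $0<l\le1$. Let $I^\pm$ be $\CF_{t_0}$-measurable sets of at least $n$ indices each, with $\tX^i_{t_0}\in B_{s/2}(\pm s\be)$ for $i\in I^\pm$. Outside an event of conditional probability at most $2\exp(-cnl^\beta)$ given $\CF_{t_0}$, the following implication holds for all $t'\in[t_0,t_0+T_0]$ simultaneously.

If the particles in $I^+\cup I^-$ are $\epsilon_2$-regular and stay outside $B_{ls}$ on $[t_0,t')$, then
\[
\int_{t_0}^{t'}|\tm_t|^2\,dt\le(\epsilon's)^2.
\]
\end{lemma}

\begin{proof}
Again take $s=1$ and $t_0=0$. Choose $b\in(0,1/4)$ with $16b^2/\sigma^2+64b^2T_0\le(\epsilon')^2$, and put $\epsilon_2=b/2$. We may assume $l\le b/4$, since replacing $l$ by $bl/4$ only changes $c$. We treat $I^+$ first. Let $U\subset B_2$ be the open $b$-neighborhood of the convex hull of $\{0\}\cup B_{1/2}(\be)$.

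\emph{Step 1: a hitting probability.} Let $u(a,x)$ be the probability that a standard Brownian motion started at $x$ reaches $B_l$ by time $a$ and before leaving $U$. On $\mathcal O=(0,\infty)\times(U\setminus B_l)$, the function $u$ is smooth and positive and solves $\partial_au=\frac12\Delta u$. It tends to zero at every boundary point $(a,x)$ of $\mathcal O$ with $x\notin B_l$. For $x\in\partial U$ this holds because $U$ is convex.

Start the Brownian motion at $x\in B_{1/2}(\be)$, and consider the expected time it spends in $B_l$ before time $b^2$ and before leaving $U$. The Dirichlet heat kernel of $U$ is continuous and positive on the compact set $[b^2/2,b^2]\times B_{1/2}(\be)\times B_{b/4}$, so this expectation is at least $cl^d$. By the strong Markov property, it is at most
\[
u(b^2,x)\int_0^1\min\{1,Cl^da^{-d/2}\}\,da\le Cl^2\log(1/l)\,u(b^2,x).
\]
Choose $q>1$ with $q(d-2)<\beta$. Comparing the two bounds gives
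\begin{equation}\label{eq:ulow}
u(b^2,x)^q\ge cl^\beta\qquad\text{for }x\in B_{1/2}(\be).
\end{equation}

\emph{Step 2: a product supermartingale.} For $i\in I^+$, let $A^i_t=\sigma^2\int_0^t|Z^i_{\tilde t}|^2d\tilde t$, and let $\tau^i$ be the exit time of $(b^2-A^i_t,\tX^i_t)$ from $\mathcal O$. For $t<\tau^i$, put $u^i_t=u(b^2-A^i_t,\tX^i_t)$. By the heat equation,
\[
du^i_t=-\lambda Z^i_t\cdot\nabla u\,dt+\sigma|Z^i_t|\nabla u\cdot dW^i_t.
\]
With $\Gamma=|Z^i_t||\nabla u|/u^i_t$, the drift of $(u^i_t)^q$ is at least
\[
q(u^i_t)^q\Big(\frac{(q-1)\sigma^2}2\Gamma^2-\lambda\Gamma\Big)\ge-\Lambda(u^i_t)^q,\qquad\Lambda=\frac{q\lambda^2}{2(q-1)\sigma^2}.
\]
For $t\le T_0$ and $t<\tau^i$, the process $Q^i_t=e^{-\Lambda(T_0-t)}(u^i_t)^q$ therefore has nonnegative drift and takes values in $[0,1]$.

Let $\tau^i_j\uparrow\tau^i$ be the exit times from an exhaustion of $\mathcal O$ by relatively compact open sets. The processes $1-Q^i_{t\wedge\tau^i_j}$ take values in $[0,1]$, have nonpositive drift, and have zero covariation for different $i$. Their product over $i\in I^+$ is thus a supermartingale on $[0,T_0]$. On the event
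\[
F=\{\tau^i\le T_0\text{ and }\tX^i_{\tau^i}\notin B_l\text{ for all }i\in I^+\},
\]
its value at time $T_0$ tends to $1$ as $j\to\infty$. Fatou's lemma and \eqref{eq:ulow} give
\[
\Pb(F\mid\CF_{t_0})\le\prod_{i\in I^+}(1-Q^i_0)\le\exp(-cnl^\beta).
\]

\emph{Step 3: the bound on $\tm$.} Suppose that $F$ does not occur and that the premise holds for $t'$. Some $i\in I^+$ has $\tau^i>T_0$ or $\tX^i_{\tau^i}\in B_l$, and in both cases $\tau^i\ge t'$. Hence $A^i_{t'}\le b^2$, and $\tX^i_t\in U$ for $t<t'$.

The set $U$ lies within distance $b$ of the cone with vertex $0$, axis $\be$ and half-angle $\pi/6$. By regularity, $X^i_{\lfloor t/h\rfloor}$ lies within distance $2b$ of this cone. A point $m$ with $m\cdot\be\le0$ has distance at least $|m|/2$ from the cone. So $|\tm_t|\le2|Z^i_t|+4b$ whenever $t<t'$ and $\tm_t\cdot\be\le0$, and
\[
\int_0^{t'}|\tm_t|^2\one_{\{\tm_t\cdot\be\le0\}}\,dt\le\frac{8b^2}{\sigma^2}+32b^2T_0.
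\]
The same argument with $I^-$ and $-U$ covers the times with $\tm_t\cdot\be\ge0$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:locsmall}]
We call an event \emph{negligible} if its probability is $O(w^A)$ as $w\to0$ for every $A$, uniformly in $N$ and $h$. It suffices to show that $G^c$ is negligible.

\emph{Step 1: parameters.} By \eqref{eq:standing}, the support of $\rho_0$ contains a point $s_0\be$ with $s_0>0$ and $|\be|=1$. Choose $T_0\ge1$ so large that $\pi_0=c_2T_0^{-1/2}$ satisfies
\begin{equation}\label{eq:T0}
\frac{2(1+\chi)}{gT_0}\log\frac1{\pi_0}\le\frac\delta3.
\end{equation}
Take $\epsilon_1$ from Lemma \ref{lem:transport}. Choose $\epsilon'\in(0,1)$ with
\begin{equation}\label{eq:epsprime}
\epsilon's_0\le1,\qquad2(\epsilon')^2\le\epsilon_1^2,\qquad2(\epsilon's_0)^2e^{2gT_0}\sum_{j\ge0}e^{-\sigma^2jT_0/2}\le\epsilon^2.
\end{equation}
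Take $\epsilon_2$ from Lemma \ref{lem:search} with $\beta=d-2+\delta/3$. Define
\[
t_j=jT_0,\qquad s_j=s_0e^{-gt_j},\qquad r_j=\max\{r,\epsilon's_j/\sqrt{T_0}\}\le1.
\]
Let $J\ge1$ be the least integer with $s_J\le\ell(r)/4$. Since $\ell(r)=c_1w^{1+\chi}$, we have $t_J\le2g^{-1}(1+\chi)\log(1/w)$ for small $w$. By \eqref{eq:T0}, $\pi_0^J\ge w^{\delta/3}$.

We follow only the first $n=\lceil w^{-(d-2+\delta)}\rceil\le N$ particles. For $0\le j\le J$, set
\[
I^\pm_j=\{i\le n:\tX^i_{t_j}\in B_{s_j/2}(\pm s_j\be)\},\qquad n_j=\tfrac12\rho_0\big(B_{s_0/2}(s_0\be)\big)\,n\,\pi_0^j.
\]
Then $n_j\ge cw^{-(d-2+2\delta/3)}$.

Let $\tau$ and $\tau_j$ be the first grid times $kh$ at which one of the $N$ particles lies in $B_{\ell(r)}$ and in $B_{\ell(r_j)}$, respectively. Then $\tau_j\le\tau$, and Lemma \ref{lem:laplace} gives
\begin{equation}\label{eq:after}
|\tm_t|\le r\ \text{ for }t\ge\tau,\qquad|\tm_t|\le r_j\ \text{ for }t\ge\tau_j.
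\end{equation}
Both $0$ and $s_0\be$ lie in $\operatorname{supp}\rho_0$. Outside an event of probability at most $2e^{-cn}$, we therefore have $\tau_0=0$ and $|I^+_0|\ge n_0$. We discard this negligible event. In particular, $|m_k|\le1$ for all $k$.

\emph{Step 2: regularity before $\tau$.} For all $i$ and $k$ we have $|m_k|\le(|X^i_k|/c_1)^\nu$. This follows from Lemma \ref{lem:laplace} if $|X^i_k|\le c_1$, and from $|m_k|\le1$ otherwise. If $kh<\tau$, then $|X^i_k|/c_1>r^p$, and so
\[
|m_k|\le\frac{|X^i_k|}{c_1}\,r^{p(\nu-1)}=\frac{|X^i_k|}{c_1w}.
\]
Let $\upsilon=1/(2+\delta/2)<1/2$. Consider the event that $\sup_{0\le t\le h}|W^i_{kh+t}-W^i_{kh}|>h^\upsilon$ for some $i\le n$ and some $kh\le t_J$. By the reflection principle, its probability is at most
\[
4dn\,(t_J/h+1)\exp\big(-h^{2\upsilon-1}/(2d)\big).
\]
Since $h\le w^{2+\delta}$, the prefactor is bounded by a power of $1/h$, and the event is negligible. We discard it. For $i\le n$, $t\le t_J$, $t<\tau$ and $k=\lfloor t/h\rfloor$, we then have
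\[
|\tX^i_t-X^i_k|\le(\lambda h+\sigma h^\upsilon)|X^i_k-m_k|\le Cw^{(2+\delta)\upsilon-1}|X^i_k|.
\]
The exponent of $w$ is positive. For small $w$, the first $n$ particles are thus $\min\{\epsilon_1,\epsilon_2,1/2\}$-regular on $[0,t_J]\cap[0,\tau)$. In particular, on this set of times,
\begin{equation}\label{eq:comp}
|X^i_{\lfloor t/h\rfloor}|\le\tfrac32|\tX^i_t|.
\end{equation}

\emph{Step 3: induction over scales.} Put $l=c_1\epsilon'w/(2\sqrt{T_0})$. Since $r_j^{p-1}\ge r^{p-1}=w$, we have
\begin{equation}\label{eq:target}
\ell(r_j)\ge c_1wr_j\ge2ls_j.
\end{equation}
For $j<J$, apply Lemma \ref{lem:transport} at time $t_j$ and scale $s_j$ to $I^+_j$, on the event $\{|I^+_j|\ge n_j\}$. For $1\le j<J$, apply Lemma \ref{lem:search} in the same way to $I^\pm_j$, on the event that both sets have at least $n_j$ elements. Since $n_jl^\beta\ge cw^{-\delta/3}$, all exceptional events together have probability at most $4J\exp(-cw^{-\delta/3})$. This is negligible, and we discard them. The rest of the argument is pathwise.

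We claim that if $j\le J$ and $\tau>t_j$, then $|I^+_j|\ge n_j$, and for $j\ge1$ also $|I^-_j|\ge n_j$. This holds for $j=0$. Assume it for some $j<J$, and let $\tau>t_j$.

By \eqref{eq:comp} and \eqref{eq:target}, the first $n$ particles stay outside $B_{ls_j}$ on $[t_j,t_{j+1}]\cap[0,\tau_j)$. By Lemma \ref{lem:search}, the integral of $|\tm_t|^2$ over this set is at most $(\epsilon's_j)^2$. For $j=0$ the set is empty, so the lemma is not needed. The interval $[\tau_j,\tau)$ is empty unless $r_j>r$, and in that case \eqref{eq:after} gives $|\tm_t|\le\epsilon's_j/\sqrt{T_0}$ on it. Hence
\begin{equation}\label{eq:quiet}
\int_{t_j}^{t_{j+1}}|\tm_t|^2\one_{\{t<\tau\}}\,dt\le2(\epsilon's_j)^2.
\end{equation}
If also $\tau>t_{j+1}$, then \eqref{eq:quiet}, \eqref{eq:epsprime} and Step 2 verify the premise of Lemma \ref{lem:transport}. Thus $|I^\pm_{j+1}|\ge\pi_0n_j=n_{j+1}$, and the claim follows. We have also proved \eqref{eq:quiet} for every $j<J$, since it is trivial when $\tau\le t_j$.

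\emph{Step 4: conclusion.} Suppose that $\tau>t_J$. Then $I^+_J$ contains some index $i$, and \eqref{eq:comp} gives $|X^i_{\lfloor t_J/h\rfloor}|\le\frac94s_J\le\ell(r)$. This contradicts $\tau>t_J$. Hence $\tau\le t_J$.

Recall that $\mu+3\sigma^2/2=2g-\sigma^2/2$. By \eqref{eq:after}, \eqref{eq:quiet} and \eqref{eq:epsprime}, the sum in the definition of $G$ is at most
\[
\int_0^\tau e^{(2g-\sigma^2/2)t}|\tm_t|^2\,dt\le2(\epsilon's_0)^2e^{2gT_0}\sum_{j<J}e^{-\sigma^2jT_0/2}\le\epsilon^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:locfixed}}\label{sec:fixed}

At a fixed step size, the distance of a particle from the consensus point is a perturbed multiplicative random walk. We use the particles whose walk is close to its typical value and has never been below it. The following lemma counts them by a classical cyclic shift argument \cite{Spitzer}.

\begin{lemma}\label{lem:walk}
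Let $(S_k)$ be a random walk with $S_0=0$ whose steps have mean zero, finite variance and a positive density on $\R$. Then for all $k\ge1$,
\[
\Pb\big(S_l\ge0\text{ for all }l\le k,\ S_k\le1\big)\ge ck^{-3/2}.
\]
\end{lemma}

\begin{proof}
By the local limit theorem for nonlattice walks \cite[Section 3.5]{Durrett}, $\sqrt k\,\Pb(0\le S_k\le1)$ has a positive limit. Each term is positive, so $\Pb(0\le S_k\le1)\ge ck^{-1/2}$. If $S_k\ge0$, shifting the steps cyclically to start after a minimum of $S_0,\dots,S_{k-1}$ makes all partial sums nonnegative. The $k$ cyclic shifts have the same law and the same total. The probability in question is therefore at least $k^{-1}\Pb(0\le S_k\le1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:locfixed}]
We may assume that $\epsilon$ is small. Put $s_k=e^{-\gamma k}$, $r_0=\epsilon/2$, and $r_k=\epsilon s_k/(2K)$ for $1\le k\le K$. Let $H_k$ be the event that $|m_l|\le2r_l$ for all $l\le k$, and let $H_{-1}$ be the sure event. On $H_k$ we have $\sum_{l\le k}|m_l|/s_l\le2\epsilon$.

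\emph{Step 1: particles at the typical scale.} We split each vector $x$ into blocks $x_{[j]}$. For isotropic noise the whole vector is one block, and for anisotropic noise each coordinate is a block. By \eqref{eq:cbo},
\[
|(X^i_{k+1}-m_k)_{[j]}|=\zeta^i_{k,j}\,|(X^i_k-m_k)_{[j]}|.
\]
For anisotropic noise, $\zeta^i_{k,j}=|1-\lambda h+\sigma\sqrt h\,(\xi^i_k)_j|$. For isotropic noise, $\zeta^i_{k,1}=|(1-\lambda h)\be^i_k+\sigma\sqrt h\,\xi^i_k|$, where $\be^i_k$ is the direction of $X^i_k-m_k$, or $\be_1$ if this vector vanishes. By rotation invariance, the conditional law of the latter given $\CF_{kh}$ does not depend on $\be^i_k$. In both cases, the $\zeta^i_{k,j}$ are therefore i.i.d.\ and independent of the initial positions. The walks
\[
S^i_{k,j}=\sum_{l<k}(\log\zeta^i_{l,j}+\gamma)
\]
are independent and satisfy the hypotheses of Lemma \ref{lem:walk}.

By \eqref{eq:standing}, there is $\eta_0>0$ such that the set $\{x:\eta_0\le|x_{[j]}|\le1/\eta_0\text{ for all }j\}$ has positive $\rho_0$-mass. Call particle $i$ \emph{typical at step $k$} if it starts in this set and, for every $j$, we have $S^i_{l,j}\ge0$ for all $l\le k$ and $S^i_{k,j}\le1$. These events are $\CF_{kh}$-measurable and independent over $i$. For $k\le K$, their probability is at least $q_1=cK^{-3d/2}$.

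Fix a typical particle and a block. Write $z_l=|(X^i_l-m_l)_{[j]}|$ and $\Pi_l=\prod_{l'<l}\zeta^i_{l',j}$. Then $\Pi_l\ge s_l$ for $l\le k$, $\Pi_k\le es_k$, and $|z_{l+1}-\zeta^i_{l,j}z_l|\le|m_l|+|m_{l+1}|$. On $H_k$ it follows that
\[
\Big|\frac{z_k}{\Pi_k}-|(X^i_0)_{[j]}|\Big|\le|m_0|+\sum_{l<k}\frac{|m_l|+|m_{l+1}|}{s_{l+1}}\le2(1+e^\gamma)\epsilon\le\frac{\eta_0}2.
\]
Thus $cs_k\le z_k\le Cs_k$ in every block.

\emph{Step 2: particles near the minimizer.} Let $k<K$. On $H_k$ and given $\CF_{kh}$, the next position of a typical particle is Gaussian. Its mean has norm at most $Cs_k$, and its covariance is diagonal with entries between $cs_k^2$ and $Cs_k^2$. It therefore lies in $B_{\ell(r_{k+1})}$ with conditional probability at least
\[
c\big(\ell(r_{k+1})/s_k\big)^d\ge q_2:=cK^{-pd}s_K^{(p-1)d},
\]
independently for different particles.

Let $n_k$ be the number of particles in $B_{\ell(r_k)}$ at step $k$, and put $\pi=q_1q_2/4$. A binomial variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$. Applying this twice gives
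\begin{equation}\label{eq:count}
\Pb\big(H_{k-1}\cap\{n_k<\pi N\}\big)\le2e^{-\pi N/4}
\end{equation}
for $1\le k\le K$. We decrease the constant in $q_2$ so that $4\pi\le\rho_0(B_{\ell(r_0)})$. Then \eqref{eq:count} also holds for $k=0$.

We have $\log(1/\pi)\le CK$, and hence $N^2e^{-\pi N/8}\le C\pi^{-2}\le e^{CK}$. Moreover, \eqref{eq:thresholds} gives $\pi N\ge C'K^2$, where $C'$ can be made as large as we wish. The sum of the bounds \eqref{eq:count} over $0\le k\le K$ is then at most $\frac12N^{-2}e^{-K^2/\epsilon}$.

\emph{Step 3: distant particles.} Define $U^i_0=|X^i_0|$ and $U^i_{k+1}=(1+\lambda+\sigma|\xi^i_k|)(U^i_k+1)$. On $H_{k-1}$ we have $|X^i_k|\le U^i_k$. For each $k\le K$, the $U^i_k$ are i.i.d.\ with $\|U^i_k\|_4\le C^K$, where $C$ does not depend on $\epsilon$. Put $R=e^{K^2/\epsilon}$. For small $\epsilon$, Markov's inequality for the fourth central moment gives
\begin{equation}\label{eq:far}
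\Pb\Big(\frac1N\sum_iU^i_k>2R\text{ for some }k\le K\Big)\le C^KN^{-2}R^{-4}\le\tfrac12N^{-2}e^{-K^2/\epsilon}.
\end{equation}

\emph{Step 4: induction.} Let $G$ be the event that none of the events in \eqref{eq:count} and \eqref{eq:far} occurs. It has the required probability. On $G\cap H_{k-1}$ we have $n_k\ge\pi N$. For finite $\alpha$, Lemma \ref{lem:laplace} gives
\[
|m_k|\le r_k+2R\pi^{-1}e^{-\alpha c_0r_k^p/2}.
\]
Here $\log(2R/(\pi r_k))\le CK^2$ and $r_k^p\ge cK^{-p}e^{-\gamma pK}$, so \eqref{eq:thresholds} implies $|m_k|\le2r_k$. For $\alpha=\infty$, the lemma gives $|m_j|\le r_k$ for all $j\ge k$. By induction, $G\subset H_K$ in both cases, and both assertions follow.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\emph{The family.} For $0<r\le1$ and $z\in B_{r/2}$, put $l=r^p/2$ and
\[
F_r(x)=\max\{r,|x|,|x|^2\}+\frac lr|x|,\qquad\CE_{r,z}(x)=F_r(x)-(l-|x-z|)_+.
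\]
Let $\mathfrak C$ consist of all the functions $\CE_{r,z}$. Since $l/r\le1/2$ and $|x|-|z|\ge-\min\{|x-z|,r/2\}$, we have
\[
\CE_{r,z}(x)-\CE_{r,z}(z)\ge\tfrac12\min\{|x-z|,l\}+\max\{r,|x|,|x|^2\}-r.
\]
The right-hand side is at least $|x-z|/2$ if $|x-z|\le l$ or $|x-z|>3r$. In the remaining range it is at least $r^p/4$. Hence $x^*=z$, and \eqref{eq:icp} holds with $c_0=3^{-p}/4$. Assumption \ref{ass:wp} holds with $L_\CE=c_u=3$, $c_l=1/2$ and $\tilde c_l=2$. The gradient is nonzero almost everywhere, so the level sets are null.

\emph{Reduction to a hitting probability.} Run the algorithm on $F_r$, and call its output $\hat x_0$. Let $z$ be uniform on $B_{r/2}$ and independent of this run. Let $H$ be the event that the run evaluates a point of $B_l(z)$. Outside $H$, the run on $\CE_{r,z}$ with the same randomness is identical. Also, $\Pb(|\hat x_0-z|\le r/8)\le4^{-d}\le1/4$. If $\Pb(H)\le1/4$, the error on $\CE_{r,z}$ thus exceeds $r/8$ with probability at least $1/2$, and
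\begin{equation}\label{eq:red}
\sup_{\CE\in\mathfrak C}\E|\hat x-x^*|^2\ge r^2/128.
\end{equation}

\emph{Proof of (i).} A union bound gives $\Pb(H)\le n(2l/r)^d=nr^{d/\chi}$. Take $r=(4n)^{-\chi/d}$ in \eqref{eq:red}.

\emph{Proof of (ii).} Let $T=Kh$, and let $\tX^i$ be the interpolation \eqref{eq:interp} of the run on $F_r$. Fix $z$ and put $\psi_z(x)=|x-z|^{-\beta}$. With $\Gamma=|Z^i_t|/|\tX^i_t-z|$, the drift of $\psi_z(\tX^i_t)$ outside $B_l(z)$ is at most
\[
\beta\psi_z(\tX^i_t)\Big(\lambda\Gamma-\frac{\sigma^2}2(d-2-\beta)\Gamma^2\Big)\le C\psi_z(\tX^i_t).
\]
Stop the process at its first visit to $B_l(z)$. Localization and Fatou's lemma give
\[
l^{-\beta}\,\Pb\big(\tX^i\text{ visits }B_l(z)\text{ by time }T\big)\le\E\psi_z(X^i_0)+C\int_0^T\E\psi_z(\tX^i_t)\,dt.
\]
Since $\beta<d$, the average of $\psi_z(x)$ over $z\in B_{r/2}$ is at most $Cr^{-\beta}$, uniformly in $x$. Averaging over $z$ and summing over $i$, we obtain $\Pb(H)\le CN(1+T)r^{\beta/\chi}$, where $C\ge1$ depends only on $d,\beta,\lambda,\sigma$. Take $r=(4CN(1+T))^{-\chi/\beta}$ in \eqref{eq:red}.\qed

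\section{Conclusion}

We have bounded the mean square error of the CBO algorithm with constants that do not deteriorate as the accuracy increases. On the class of objectives of \cite{BRV}, the algorithm reaches accuracy $\varepsilon$ with about $\varepsilon^{-d/(2\chi)}$ evaluations, and no derivative-free method has a better exponent. With isotropic noise and $d\ge3$, about $\varepsilon^{-(d-2)/(2\chi)}$ particles are sufficient, and they are necessary on logarithmic time horizons.

Several questions remain open. The gain of two dimensions is proved only for isotropic noise. In Theorems \ref{thm:main} and \ref{thm:fixed}(ii), finite $\alpha$ requires a tie-free problem, and the threshold $\alpha_0$ is not explicit. We have not determined the exact rate for step sizes between $N^{-2/(d-2)}$ and a constant, and we have not tracked how the constants depend on $d$.

\appendix
\section{Technical auxiliary results}

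The first lemma combines a finite-particle form of the quantitative Laplace principle of \cite{FKR} with the monotonicity of \cite[Proposition 3.1]{BHW}.

\begin{lemma}\label{lem:laplace}
Let $0<r\le1$, and suppose that $n\ge1$ particles lie in $B_{\ell(r)}$ at step $k$. If $\alpha<\infty$, then
\[
|m_k|\le r+\frac{e^{-\alpha c_0r^p/2}}n\sum_{i=1}^N|X^i_k|.
\]
If $\alpha=\infty$, then $|m_j|\le r$ for all $j\ge k$.
\end{lemma}

\begin{proof}
We have $\CE\le c_0r^p/2$ on $B_{\ell(r)}$ and $\CE\ge c_0r^p$ outside $B_r$. A particle outside $B_r$ therefore has normalized weight at most $e^{-\alpha c_0r^p/2}/n$, which gives the first claim. For $\alpha=\infty$, the particle at $m_j$ does not move in the next step, so $\CE(m_{j+1})\le\CE(m_j)$. Thus $\CE(m_j)\le c_0r^p/2$ for all $j\ge k$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $Y_0=\max_i|X^i_0|$ and $Y_{k+1}=(1+2\lambda+2\sigma\max_i|\xi^i_k|)Y_k$.
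\begin{enumerate}[label=(\roman*)]
\item For every $\alpha$, we have $|m_k|\le\max_i|X^i_k|\le Y_k$ and $\|Y_k\|_4^2\le CN^{1/2}(C\log N)^k$.
\item For $\alpha=\infty$ and admissible $k$, we have $\|m_k\|_4\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $m_k$ is a convex combination of the particles, and $|D(z)\xi|\le|z||\xi|$. This gives the pathwise bounds. The moment bound follows from independence, $\E Y_0^4\le N\E|X^1_0|^4$ and $\|\max_i|\xi^i_k|\|_4\le C\sqrt{\log N}$.

(ii) If $\CE$ grows quadratically, then $\CE(m_k)\le\CE(X^1_0)$ implies $|m_k|\le C(1+|X^1_0|)$.

Now let $\CE$ be bounded. Interpolate as in \eqref{eq:interp}, with diffusion matrix $\sigma D(Z^i_t)$, and put $q=4+\log N$. Condition on $\CF_0$, and let $y(t)=\max_i\sup_{s\le t}\|\tX^i_s\|_q$, which is finite. Since $\|m_k\|_q\le N^{1/q}y(kh)\le e\,y(kh)$, we have $\|Z^i_t\|_q\le4y(t)$. It\^o's formula for $|x|^q$ and H\"older's inequality give
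\[
y(t)^q\le Y_0^q+Cq^2\int_0^ty(s)^q\,ds.
\]
Gr\"onwall's inequality yields $y(t)\le Y_0e^{Cqt}$, and hence $\E[|m_k|^4\mid\CF_0]\le Ce^{Cqkh}Y_0^4$.

If some particle starts in $B_{c_1}$, then $|m_k|\le1$ by Lemma \ref{lem:laplace}. For $kh\le\sqrt N$, we conclude that
\[
\E|m_k|^4\le1+Ce^{Cq\sqrt N}\,N\,\E|X^1_0|^4\,\big(1-\rho_0(B_{c_1})\big)^{N-1}\le C.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:energy}
For every $\omega>0$ there are $\epsilon_0,C>0$, independent of $N$, $h$, $K$ and $\alpha$, with the following property. Suppose that $a_k,r\ge0$ satisfy $\|m_k\|_2\le a_k+r$ for $k<K$ and $\sum_{k<K}h\theta^{-k}e^{\omega kh}a_k^2\le\epsilon_0^2$. Then
\[
\E|X^i_K|^2\le4\CV(\rho_0)\theta^K+Cr^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cbo},
\begin{align*}
\E\big[|X^i_{k+1}|^2\mid\CF_{kh}\big]&=|(1-\lambda h)X^i_k+\lambda hm_k|^2+\kappa\sigma^2h|X^i_k-m_k|^2\\
&\le\theta|X^i_k|^2+Ch\big(|X^i_k||m_k|+|m_k|^2\big).
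\end{align*}
Put $y_k=\theta^{-k/2}\|X^i_k\|_2$ and $b_k=\theta^{-k/2}\|m_k\|_2$. Since $\theta\ge\min\{1/4,\kappa\sigma^2/(2\lambda)\}$, we get $y_{k+1}^2\le y_k^2+Ch(y_kb_k+b_k^2)$. Summing over $k$ and solving the resulting quadratic inequality for $\max_{k\le K}y_k$ gives
\[
y_K\le y_0+C\sum_{k<K}hb_k+C\Big(\sum_{k<K}hb_k^2\Big)^{1/2}\le y_0+C\epsilon_0+Cr\theta^{-K/2}.
\]
In the last step we used the Cauchy--Schwarz inequality with $\sum_khe^{-\omega kh}\le C$, and the bound $\sum_kh\theta^{k/2}\le C$ from \eqref{eq:theta}. Since $y_0^2=2\CV(\rho_0)>0$, we can choose $\epsilon_0$ with $\frac32(y_0+C\epsilon_0)^2\le2y_0^2$. The claim follows from $(a+b)^2\le\frac32a^2+3b^2$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let the problem be tie-free, and fix $N$, $h$ and $K$. As $\alpha\to\infty$, the iterate $X^i_K$ converges in $L^2$ to the iterate for $\alpha=\infty$ with the same initial positions and noise.
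\end{lemma}

\begin{proof}
Consider first $\alpha=\infty$. We claim that almost surely, at every step, any two particles have different objective values and differ in every coordinate. At step $0$ this follows from the tie-free assumption. If it holds at step $k$, then the best particle stays in place, and the other particles move to conditionally independent nondegenerate Gaussian positions. Level sets and hyperplanes are null, so the claim holds at step $k+1$.

Now suppose that all positions at step $k$ converge almost surely as $\alpha\to\infty$. Their values converge to distinct limits, so the weights concentrate on the best particle. Hence $m_k$ converges, and so do the positions at step $k+1$. Induction gives almost sure convergence at step $K$. Domination by $Y_K$ from Lemma \ref{lem:mom}(i) gives convergence in $L^2$.
\end{proof}

\section{Constants appearing in the manuscript}\label{app:const}

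The table lists the constants of Theorem \ref{thm:main} in the order in which they are chosen. All may depend on $d,\lambda,\sigma,\vartheta,\nu$, and none depends on $N$, $\dt$, $K$ or $\alpha$.

\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Constant}&\textbf{Introduced in}&\textbf{Further dependencies}\\\hline
$c_0,L,c_1$&Section \ref{sec:disc}&Assumptions \ref{ass:wp} and \ref{ass:icp}, $|x^*|$\\\hline
$\epsilon_0$&Lemma \ref{lem:energy}&$\CV(\rho_0)$\\\hline
$c_2$&Lemma \ref{lem:transport}&none\\\hline
$T_0,\epsilon_1$&\eqref{eq:T0}, Lemma \ref{lem:transport}&$\delta$\\\hline
$\epsilon',\epsilon_2$&\eqref{eq:epsprime}, Lemma \ref{lem:search}&$\delta,s_0,\epsilon_0$\\\hline
$w_0,C$&Theorems \ref{thm:locsmall} and \ref{thm:main}&all of the above, $\rho_0$\\\hline
\end{tabular}
\end{center}

In Theorems \ref{thm:main} and \ref{thm:fixed}, the objective enters $C$ only through the constants of the two assumptions and a bound on $|x^*|$. The initial law enters only through an upper bound on its fourth moment and lower bounds on $\CV(\rho_0)$ and on the masses of finitely many sets, placed relative to $x^*$. For a nondegenerate Gaussian $\rho_0$, these bounds are uniform over $|x^*|\le1$.

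\end{document}
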